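\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\mbR}{\mathbb{R}}
\newcommand{\mbZ}{\mathbb{Z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\sgm}{\mathrm{(sgm)}}
\newcommand{\mix}{\mathrm{(mix)}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A short proof of the curvature inequality\\
for the structural gradient model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Sei proved that, at the uniform density, the Efron curvature of the
structural gradient model is positive and does not exceed that of the
corresponding mixture model, and he determined when the two are equal.
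We derive the whole theorem from the product rule for the Laplacian.
Two applications of the rule show that the second derivatives of the two
log-likelihoods differ by a Fourier multiplier with values in $[0,1]$.
\end{abstract}

\section{Introduction} \label{section:intro}

Exponential families are the flat models of parametric statistics.
The statistical curvature of \cite{efron1975} measures how far a model
departs from them, and it governs the amount of information that the maximum
likelihood estimator loses in large samples.
Its multiparameter version is treated in \cite{reeds1975} and \cite{amari1985}.

\cite{sei2009} studied two models on the hypercube whose densities are
available in closed form.
The structural gradient model (SGM) expands the potential of a transport map
in cosines, and the structural mixture model (MixM) expands the density.
They agree to first order at the uniform density.
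\cite{sei2010} showed that SGM is never the more curved of the two at this point.
His proof, the only earlier one we know of, represents the Hessian matrices
by random sign changes of the frequencies and transfers their moments to
$[-1,1]^m$.
It then evaluates the Fisher information, the connection coefficients and a
fourth-order tensor, and compares two expectations over four random vectors.

We give a proof that needs none of these evaluations.
The second derivative of the log-likelihood of MixM is a product of two
eigenfunctions of the Laplacian.
That of SGM turns out to be the image of this product under the square of a
shifted and rescaled Laplacian.
This operator multiplies each cosine term of the product by a number in
$[0,1]$, and the inequality follows.
Positivity and the case of equality are both settled by looking at one
longest frequency.

The identity that we use for the Laplacian is classical.
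It is Bochner's formula for eigenfunctions in flat space, or the formula for
the iterated carr\'e du champ of \cite{bakry1985}.
Following \cite{ledoux2012}, \cite{azmoodeh2014} simplified the proof of the
fourth moment theorem by letting a shifted generator act on the square of an
eigenfunction, and our argument is in the same spirit.
The same multipliers occur for triple products of eigenfunctions in
\citet[equation (2.19)]{bonifacio2020} and
\citet[equation (3.40)]{bertucci2026}.
The contribution of this note is their application to the two log-likelihoods.

Sections~\ref{section:Efron} and~\ref{section:SGM} contain the definitions,
and Section~\ref{section:main} the statements.
Section~\ref{section:discussion} compares the argument with the original one.
The proofs, which rely on no result from the papers above, are in
Section~\ref{section:proof}.

\section{Efron's statistical curvature} \label{section:Efron}

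Let $\cU$ be a finite set and let $p(x|\theta)$ be a smooth family of
densities, defined for $\theta=(\theta_u)_{u\in\cU}$ near the origin.
Write $\langle f,g\rangle=\int f(x)g(x)p(x|0)\,\mathrm{d}x$ and
\[
 L_u=\left.\frac{\partial\log p(x|\theta)}{\partial\theta_u}\right|_{\theta=0},
 \quad
 L_{uv}=\left.\frac{\partial^2\log p(x|\theta)}
 {\partial\theta_u\partial\theta_v}\right|_{\theta=0},
 \quad
 J_{uv}=\langle L_u,L_v\rangle .
\]
Suppose that the Fisher information matrix $(J_{uv})$ has an inverse $(J^{uv})$.
The orthogonal projection onto the span of the scores $L_u$ is then
$\Pi f=\sum_{s,t\in\cU}\langle f,L_s\rangle J^{st}L_t$.
The \emph{Efron curvature} at $\theta=0$ is
\[
 \gamma^2=\sum_{u,v,w,z\in\cU}\langle R_{uv},R_{wz}\rangle J^{uw}J^{vz},
 \qquad
 R_{uv}=L_{uv}+J_{uv}-\Pi L_{uv}.
\]
For orthogonal scores the definition reads
\begin{equation} \label{eqn:diagonal}
 \gamma^2=\sum_{u,v\in\cU}\frac{\langle R_{uv},R_{uv}\rangle}{J_{uu}J_{vv}}.
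\end{equation}

\section{SGM and MixM} \label{section:SGM}

Fix a dimension $m\geq1$.
We write $\|\cdot\|$ for the Euclidean norm on $\mbR^m$, $e_1,\ldots,e_m$ for
the standard basis, and $D^2$ for the Hessian with respect to $x$.
For a frequency $u\in\mbZ_{\geq0}^m$, put
\[
 c_u(x)=\prod_{j=1}^m\cos(\pi u_jx_j),
 \qquad
 H_u=-\pi^{-2}D^2c_u .
\]
The functions $c_u$, including $c_0=1$, are mutually orthogonal in
$L^2([0,1]^m)$, and $\tr H_u=\|u\|^2c_u$.
From now on, $\cU$ is a non-empty finite subset of
$\mbZ_{\geq0}^m\setminus\{0\}$.
The next two definitions are due to \cite{sei2009}.

\begin{definition}[SGM]
 SGM consists of the densities
 \[
  p^{\sgm}(x|\theta)=\det\Bigl(I+\sum_{u\in\cU}\theta_uH_u(x)\Bigr),
  \qquad x\in[0,1]^m,
 \]
 for those $\theta$ that make the matrix in parentheses positive
 semi-definite throughout the cube.
\end{definition}

\begin{definition}[MixM]
 MixM consists of the densities
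 \[
  p^{\mix}(x|\theta)=1+\sum_{u\in\cU}\theta_u\tr H_u(x),
  \qquad x\in[0,1]^m,
 \]
 for those $\theta$ that make the right-hand side non-negative throughout
 the cube.
\end{definition}

In each model the origin is an interior parameter and gives the uniform density.

\section{Main result} \label{section:main}

A superscript (sgm) or (mix) indicates the model to which a quantity belongs.
Let $\mbZ_i=\{e_i,2e_i,3e_i,\ldots\}$ be the set of non-zero frequencies on
the $i$-th axis.
We prove the following.

\begin{theorem}[\citealp{sei2010}, Theorem 4] \label{thm:main}
 For every non-empty finite $\cU\subset\mbZ_{\geq0}^m\setminus\{0\}$,
 the Efron curvatures at $\theta=0$ satisfy
 \[
  0<(\gamma^2)^{\sgm}\leq(\gamma^2)^{\mix}.
 \]
 They are equal exactly when $\cU\subset\mbZ_i$ for some $i$,
 and in that case SGM and MixM are the same model.
\end{theorem}

The proof rests on one lemma. For $u,v\in\cU$ and $w\in\mbZ_{\geq0}^m$, define
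\[
 W(u,v)=\prod_{j=1}^m\bigl\{u_j+v_j,\ |u_j-v_j|\bigr\},
 \qquad
 \rho_{uvw}=\frac{\|w\|^2-\|u\|^2-\|v\|^2}{2\|u\|\|v\|},
\]
where the product is Cartesian.
Let $a_{uv}=\|u\|^2\|v\|^2/|W(u,v)|$, where $|W(u,v)|$ is the number of
elements of $W(u,v)$.

\begin{lemma} \label{lem:multiplier}
 Both models have the scores $L_u=\|u\|^2c_u$, and
 \begin{equation} \label{eqn:multiplier}
  L_{uv}^{\mix}=-a_{uv}\sum_{w\in W(u,v)}c_w,
  \qquad
  L_{uv}^{\sgm}=-a_{uv}\sum_{w\in W(u,v)}\rho_{uvw}^2\,c_w .
 \end{equation}
 Moreover, $|\rho_{uvw}|\leq1$ for all $w\in W(u,v)$.
\end{lemma}

The terms that contribute to the curvatures will be those indexed by
\[
 T=\bigl\{(u,v,w)\mid u,v\in\cU,\ w\in W(u,v),\ w\notin\cU\cup\{0\}\bigr\}.
\]
Their exact weights are not needed for Theorem~\ref{thm:main}, but they are
easy to read off afterwards.

\begin{corollary} \label{coro:explicit}
 Let $n(u,v,w)$ be the number of indices $j$ with $u_jv_jw_j>0$. Then
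 \[
  (\gamma^2)^{\mix}=\sum_{(u,v,w)\in T}2^{-n(u,v,w)},
  \qquad
  (\gamma^2)^{\sgm}=\sum_{(u,v,w)\in T}2^{-n(u,v,w)}\rho_{uvw}^4 .
 \]
\end{corollary}

\begin{example}
 Take $m=2$ and the single frequency $u=(1,1)$.
 Then $W(u,u)=\{0,2\}^2$ and
 \[
  L_{uu}^{\mix}=-(1+c_{(2,0)}+c_{(0,2)}+c_{(2,2)}),
  \qquad
  L_{uu}^{\sgm}=-(1+c_{(2,2)}).
 \]
 The curvatures are $\frac12+\frac12+\frac14=\frac54$ and $\frac14$,
 respectively, in agreement with Table~1 of \cite{sei2010}.
\end{example}

\section{Discussion} \label{section:discussion}

Three ingredients are shared with \cite{sei2010}: the Taylor expansion of the
log-likelihoods, the use of the Cauchy--Schwarz inequality, and the idea of
testing equality at the frequencies $u+v$ and $2u_ie_i$ for an extremal $u$.
Corollary~\ref{coro:explicit} is a non-random form of his Theorem~5.

The main difference is that the models are compared before any moment is computed.
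Identity (\ref{eqn:key}) below turns the matrix expression $\tr(H_uH_v)$ into
an operator applied to the scalar product of functions $c_uc_v$.
Together with the orthogonality of the cosines, it takes the place of the chain
formed by Lemmas~9, 10, 11 and Theorem~5 of that paper.
The final step is also shorter.
The original makes three extremal choices, one for positivity and two for
equality, whereas a single frequency of maximal length suffices here.

Like the theorem itself, our argument concerns only the scalar curvature at the origin.
\cite{sei2010} conjectured an analogous inequality between the embedding
curvature matrices.
That question involves linear combinations of the $R_{uv}$ with coefficients
of both signs, so the termwise comparison made here does not decide it.

\section{Proofs} \label{section:proof}

\subsection{Proof of Lemma~\ref{lem:multiplier}}

Put $A=\sum_u\theta_uH_u$.
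Up to terms of third order in $\theta$, the log-likelihoods
$\log\det(I+A)$ and $\log(1+\tr A)$ are
$\tr A-\frac12\tr(A^2)$ and $\tr A-\frac12(\tr A)^2$.
Hence $L_u=\tr H_u=\|u\|^2c_u$ in both models, and
\[
 L_{uv}^{\sgm}=-\tr(H_uH_v),\qquad L_{uv}^{\mix}=-L_uL_v .
\]
The formula $2\cos\alpha\cos\beta=\cos(\alpha+\beta)+\cos(\alpha-\beta)$,
used in each coordinate, gives
\begin{equation} \label{eqn:product}
 c_uc_v=\frac{1}{|W(u,v)|}\sum_{w\in W(u,v)}c_w .
\end{equation}
This proves (\ref{eqn:multiplier}) for MixM.

For SGM, write $\partial_i=\pi^{-1}\partial/\partial x_i$ and
$\Delta=\sum_i\partial_i^2$, so that $\Delta c_w=-\|w\|^2c_w$. Set
\[
 K=\tfrac12\bigl(\Delta+\|u\|^2+\|v\|^2\bigr).
\]
Whenever $\Delta f=-\|u\|^2f$ and $\Delta g=-\|v\|^2g$, the product rule gives
the pointwise identity $K(fg)=\sum_i(\partial_if)(\partial_ig)$.
It applies to the pair $(c_u,c_v)$, and also to each pair
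$(\partial_ic_u,\partial_ic_v)$ because $\partial_i$ commutes with $\Delta$.
Therefore
\begin{equation} \label{eqn:key}
 K^2(c_uc_v)
 =\sum_{i,j}(\partial_j\partial_ic_u)(\partial_j\partial_ic_v)
 =\tr(H_uH_v).
\end{equation}
Since $Kc_w=-\|u\|\|v\|\rho_{uvw}c_w$, applying $K^2$ to (\ref{eqn:product})
proves (\ref{eqn:multiplier}) for SGM.

Finally, each $w\in W(u,v)$ has $w_j^2-u_j^2-v_j^2=\pm2u_jv_j$ for all $j$.
So $|\rho_{uvw}|\leq u^{\top}v/(\|u\|\|v\|)\leq1$ by the Cauchy--Schwarz
inequality.
\qed

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{The inequality.}
By the orthogonality of the $c_w$, the Fisher information is diagonal with
positive diagonal entries, and subtracting $\Pi L_{uv}$ removes from
(\ref{eqn:multiplier}) the terms with $w\in\cU$.
Adding $J_{uv}$ removes the constant term.
Indeed, $L_{uv}^{\mix}=-L_uL_v$ has mean $-J_{uv}$, and $L_{uv}^{\sgm}$ has the
same mean, since $0\in W(u,v)$ only if $u=v$, and $\rho_{uu0}=-1$.
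Thus (\ref{eqn:diagonal}) becomes
\begin{equation} \label{eqn:sums}
 (\gamma^2)^{\mix}=\sum_{(u,v,w)\in T}b_{uvw},
 \qquad
 (\gamma^2)^{\sgm}=\sum_{(u,v,w)\in T}b_{uvw}\,\rho_{uvw}^4,
\end{equation}
with $b_{uvw}=a_{uv}^2\langle c_w,c_w\rangle/(J_{uu}J_{vv})>0$.
Hence $(\gamma^2)^{\sgm}\leq(\gamma^2)^{\mix}$, with equality if and only if
$|\rho_{uvw}|=1$ throughout $T$.

\emph{Positivity.}
Fix $u\in\cU$ of maximal norm.
For every $v\in\cU$ we have $u^{\top}v\geq0$, and so $\|u+v\|>\|u\|$.
Consequently
\begin{equation} \label{eqn:longest}
 (u,v,u+v)\in T,
 \qquad
 \rho_{u,v,u+v}=\frac{u^{\top}v}{\|u\|\|v\|}.
\end{equation}
The choice $v=u$ shows that $(\gamma^2)^{\sgm}>0$.

\emph{Equality.}
Suppose that the curvatures are equal, and keep the same $u$.
By (\ref{eqn:longest}), all of $\cU$ lies on the line $\mbR u$.
Choose $i$ with $u_i>0$ and put $w=2u_ie_i\in W(u,u)$.
If $u\notin\mbZ_i$, then $w$ is off this line, so $(u,u,w)\in T$, while
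$\rho_{uuw}=2u_i^2/\|u\|^2-1$ lies strictly between $-1$ and $1$.
This contradicts equality. Hence $u\in\mbZ_i$, and so $\cU\subset\mbZ_i$.

Conversely, if $\cU\subset\mbZ_i$, then $I+\sum_{v}\theta_vH_v$ is the identity
matrix with its $(i,i)$ entry replaced by $p^{\mix}(x|\theta)$.
The two models then have the same admissible parameters and the same densities,
and therefore the same curvature.
\qed

\subsection{Proof of Corollary~\ref{coro:explicit}}

The weight in (\ref{eqn:sums}) is
\[
 b_{uvw}=\frac{\langle c_w,c_w\rangle}
 {|W(u,v)|^2\,\langle c_u,c_u\rangle\langle c_v,c_v\rangle},
\]
which factors over the coordinates.
If $u_jv_j=0$, then $w_j=u_j+v_j$ and the $j$-th factor is $1$.
Otherwise its denominator is $2^2\cdot\frac12\cdot\frac12=1$, and its numerator
is $\frac12$ for $w_j>0$ and $1$ for $w_j=0$.
Hence $b_{uvw}=2^{-n(u,v,w)}$.
\qed

\end{document}
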